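# Independence of the coefficients of the Dirichlet-to-Neumann map at typical conductivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural surrogates for Calderón's problem learn the matrix coefficients of the Dirichlet-to-Neumann map (DN map), and inversion methods use a $K\times K$ block of them as data. We ask whether these coefficients obey any relation besides symmetry. A count of variables suggests that they must, and at the constant conductivity the linearized map has an infinite-dimensional cokernel. We prove that at a typical conductivity the cokernel is zero. In every dimension $d\ge2$, for almost every log-Matérn conductivity and for a generic smooth one, the linearized DN map has dense range in the symmetric Hilbert–Schmidt operators, even if the perturbation is confined to an arbitrarily small ball. Hence no nontrivial analytic equation holds on the set of DN maps. As an application, the $K\times K$ block is almost surely injective on the affine hull of $n+1$ prior samples if and only if $K(K+1)/2\ge 2n+1$.

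## 1. Introduction

A conductivity is a function of $d$ variables, while the kernel of its DN map is a function of $2d-2$ variables. For this reason Calderón's problem is called overdetermined when $d\ge3$. The linearization at the constant conductivity supports this view: of the $K(K+1)/2$ coefficients generated by the first $K$ spherical harmonics, only $O(K^{d/(d-1)})$ are independent to first order. Even in the plane, about half of them are redundant to first order.

Kow, Aspri, Francini and Wang [16] construct a neural operator with one output for each coefficient $c_{jk}$. They then use the block $(c_{jk})_{j,k\le K}$ as the observation in Ensemble Kalman Inversion (EnKI), with a log-Matérn prior, and attribute their large reconstruction errors to the small number of coefficients. This raises a basic question. How many of these coefficients are independent at the conductivities which such a prior produces?

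### 1.1. Related works

On a finite-dimensional class of conductivities, finitely many measurements give uniqueness and Lipschitz stability; see Alberti and Santacesaria [2, 3] and Harrach [12]. Recent work improves the number of measurements [22] and treats random conductivities [23]. The closest results to our application are [1, 24], where $2n+1$ *randomly drawn* scalar measurements identify a fixed $n$-dimensional model. In [16] the roles are reversed: the measurements are prescribed and the model is random. One must then show that the prescribed measurements are nondegenerate, which is false at $\gamma=1$.

Sarieddine and Jimenez [20] show that the linearization at $\gamma=1$ has about $\log^d(1/\varepsilon)$ singular values above $\varepsilon$, as the count of variables predicts. For point electrodes in the plane and a constant background, Chesnel, Hyvönen and Staboulis [11] prove that the finitely many relevant products of gradients are independent, and use this to build invisible perturbations. The range of the DN map has been studied through scattering data [13] and the Born approximation [10]. To our knowledge, the cokernel at a typical conductivity has not been determined before.

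### 1.2. Our results and contributions

Our main result, Theorem 6, is local. At a typical conductivity, the products $\nabla u\cdot\nabla u'$ of solutions satisfy no nontrivial linear identity on any ball, even one with infinitely many terms. This holds almost surely for all nonzero linear combinations of a Matérn ensemble at once, and for a residual set of smooth conductivities.

It follows that the linearized DN map has dense range, and that the overdetermination of Calderón's problem cannot be expressed by an analytic equation on the Hilbert–Schmidt data (Corollary 7).

Theorem 10 gives the exact number of coefficients needed on the set explored by EnKI. About $2\sqrt n$ boundary modes give uniqueness and Lipschitz stability for $n$ unknowns. In contrast, a Lipschitz estimate on any smooth $n$-dimensional family through $\gamma=1$ needs at least $cn^{(d-1)/d}$ modes, which is a larger power when $d\ge3$.

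The proof compares two rates. At precision $\theta$, the logarithm of the number of candidate identities is only a power of $\log(1/\theta)$. This is the entropy phenomenon behind Mandache's instability theorem [18]. On the other hand, we show that every identity is destroyed, at a polynomial rate, in arbitrarily many directions of perturbation. There are thus too few identities to account for a set of positive probability. The passage from Theorem 6 to the count $2n+1$ is Whitney's transversality argument, in the probabilistic form of [21].

## 2. The Dirichlet-to-Neumann map

Let $B\subset\mathbb R^d$, $d\ge2$, be the unit ball and $B'\Subset B$ a smaller ball. Fix $\chi\in C_c^\infty(B)$ with $\chi=1$ on $B'$. As in [16], we write
$$\gamma=e^{\chi\sigma},\qquad \sigma\in X:=C^2(\overline B).$$
A *solution* is a solution of $\nabla\cdot(\gamma\nabla u)=0$. All functions are real unless stated otherwise.

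### 2.1. Coefficients and relations

Let $(\phi_j)_{j\ge1}$ be the orthonormal spherical harmonics of positive degree, ordered by degree. Let $u_j$ and $v_j$ be the solution and the harmonic function with boundary value $\phi_j$. The coefficients of [16], with $r=0$, are
$$c_{jk}(\sigma)=\langle(\Lambda_\gamma-\Lambda_1)\phi_j,\phi_k\rangle=\int_B(\gamma-1)\nabla u_j\cdot\nabla v_k\,dx .$$
Let $\mathbb S$ be the Hilbert space of symmetric square-summable matrices. Put $F(\sigma)=(c_{jk})_{j,k\ge1}$ and $F_K(\sigma)=(c_{jk})_{j,k\le K}$.

The correction $u_j-v_j\in H^1_0(B)$ depends smoothly on $\sigma$. It and its $\sigma$-derivatives are controlled by $\|\nabla v_j\|_{L^2(\operatorname{supp}\chi)}$, and these numbers are square-summable. Thus $F:X\to\mathbb S$ is smooth, and
$$Dc_{jk}(\sigma)\eta=\int_B\eta\,\gamma\,\nabla u_j\cdot\nabla u_k\,dx,\qquad \eta\in C_c^\infty(B').\tag{1}$$

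**Definition 1.** Let $\Omega\subset B'$ be a ball. A *double solution* on $\Omega$ is a symmetric function $\Phi\in C^2(\Omega\times\Omega)$ which is a solution in each variable. Set
$$Q_\Phi(x)=\sum_{i=1}^d(\partial_{x_i}\partial_{y_i}\Phi)(x,x).$$
We call $\Phi$ a *relation* if $Q_\Phi\equiv0$ but the matrix $\nabla_x\nabla_y\Phi$ is not identically zero. We call $\sigma$ *free* if it has no relation on any ball in $B'$.

For example, $x_1y_1-x_2y_2$ is a relation for $\sigma=0$. If $\sigma$ is free and $w_1,\dots,w_r$ are solutions on a ball that are linearly independent modulo constants, then the products $\nabla w_i\cdot\nabla w_j$, $i\le j$, are linearly independent.

A double solution satisfies an equation $\Delta\Phi+\mathbf b\cdot\nabla\Phi=0$ in $2d$ variables, with $\mathbf b$ Lipschitz. We use two classical facts about such equations. First, a nonzero solution on a connected open set vanishes to finite order at every point (Aronszajn [4]). Second, at a zero $z_0$ of finite order there are a homogeneous polynomial $\Phi_0\ne0$, of some degree $\kappa$, and $\alpha\in(0,1)$ such that
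$$\partial^\beta\big(\Phi(z_0+z)-\Phi_0(z)\big)=O(|z|^{\kappa-|\beta|+\alpha}),\qquad|\beta|\le2\tag{2}$$
(Bers [7]).

**Proposition 2.** *If $\sigma$ is free and $U\subset B'$ is a ball, then $DF(\sigma)\,C_c^\infty(U)$ is dense in $\mathbb S$. In particular, $DF_K(\sigma)$ maps $C_c^\infty(U)$ onto the symmetric $K\times K$ matrices for every $K$.*

*Proof.* Let $\lambda\in\mathbb S$ be orthogonal to this range. The solution operator is bounded from $L^2(\partial B)$ into $C^{2,1/2}$ on compact subsets of $B$. Hence $\Phi=\sum\lambda_{jk}u_j(x)u_k(y)$ is a double solution. By (1), $Q_\Phi=0$ on $U$, so $\nabla_x\nabla_y\Phi=0$ on $U\times U$.

By unique continuation, a solution whose gradient vanishes on $U$ and whose boundary value has mean zero is zero. Applied in $x$, this gives $\sum_k\lambda_{jk}\nabla u_k(y)=0$ on $U$ for each $j$. Applied in $y$, it then gives $\lambda=0$. ∎

### 2.2. Low rank approximation of local solutions

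Fix a ball $D\Subset B'$ with center $p$, and let $D_1$ be the concentric ball of half the radius. Let $(e_j)$ be an orthonormal basis of $\mathcal F=H^{1/2}(\partial D)$, and let $w^\sigma_f$ be the solution in $D$ with boundary value $f$. For a symmetric Hilbert–Schmidt operator $\lambda$ on $\mathcal F$, with Hilbert–Schmidt norm $\|\lambda\|$, define
$$\Phi_{\sigma,\lambda}(x,y)=\sum_{j,k}\lambda_{jk}w^\sigma_{e_j}(x)w^\sigma_{e_k}(y),\qquad Q(\sigma,\lambda)=Q_{\Phi_{\sigma,\lambda}}\big|_{D_1}.$$
Every double solution on a ball containing $\overline D$ has this form on $D\times D$, since its restriction to $\partial D\times\partial D$ belongs to $\mathcal F\otimes\mathcal F$.

**Lemma 3.** *The following hold with constants uniform for $\sigma$ in bounded subsets of $X$.*

*(i) The map $Q(\cdot,\lambda):X\to L^1(D_1)$ is $C^2$. It and its first two derivatives are bounded by $C\|\lambda\|$.*

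*(ii) For $0<\delta<1/2$ there is an orthogonal projection $\Pi$ on $\mathcal F$, depending on $\sigma$ and of rank at most $C\log^d(1/\delta)$, such that*
$$\|Q(\sigma+h,\lambda-\Pi\lambda\Pi)\|_{L^1(D_1)}\le C\delta\|\lambda\|$$
*for all $\lambda$ and all $h\in C_c^\infty(D_1)$ with $\|h\|_X\le1$.*

*Proof.* Let $R_\sigma f=\nabla w^\sigma_f|_{D_1}$. Apply the energy and interior Schauder estimates to the equation and to its $\sigma$-derivatives. They show that $\sigma\mapsto R_\sigma$ is $C^2$, with derivatives bounded on bounded sets, as a map into the bounded operators $\mathcal F\to C(\overline{D_1})^d$. Such operators are Hilbert–Schmidt into $L^2(D_1)^d$. For any two Hilbert–Schmidt operators $R,R'$, the Cauchy–Schwarz inequality gives
$$\int_{D_1}\Big|\sum_{j,k}\lambda_{jk}\,Re_j\cdot R'e_k\Big|\,dx\le\|\lambda\|\,\|R\|_{HS}\|R'\|_{HS}.\tag{3}$$
This proves (i).

For (ii) we use the iteration of [5, 6]. Divide $D\setminus D_1$ into $N$ shells of equal thickness, and take a grid of mesh $c/N$. Suppose that a solution $w$ has mean zero on every grid cube contained in $D$. This imposes at most $CN^d$ linear conditions. If $c$ is small, the Caccioppoli and Poincaré inequalities show that the $L^2$ norm of $\nabla w$ at least halves each time a shell is removed. Therefore $\|\nabla w\|_{L^2(D_1)}\le2^{-N}\|\nabla w\|_{L^2(D)}$.

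The singular values of $R_\sigma$ thus satisfy $s_j\le Ce^{-cj^{1/d}}$. Projecting onto the leading right singular vectors gives $\Pi$ of the stated rank with $\|R_\sigma(I-\Pi)\|_{HS}\le\delta$.

Finally, $w_f^{\sigma+h}-w_f^\sigma\in H_0^1(D)$ solves an equation whose source is the divergence of $(e^\sigma-e^{\sigma+h})\nabla w^\sigma_f$, a field supported in $D_1$. Hence $\|R_{\sigma+h}f\|\le C\|R_\sigma f\|$, and so $\|R_{\sigma+h}(I-\Pi)\|_{HS}\le C\delta$. Now apply (3) to $\lambda-\Pi\lambda\Pi=(I-\Pi)\lambda+\Pi\lambda(I-\Pi)$. ∎

### 2.3. The second variation

For $\zeta,\eta\in C_c^\infty(D_1)$ put
$$\mathcal B_{\sigma,\lambda}(\zeta,\eta)=\int_{D_1}\gamma\,\zeta\;\partial_\sigma Q(\sigma,\lambda)[\eta]\,dx .$$
We test this form on countably many explicit families. For each ball in $B$ with rational center and radius, choose a nonzero smooth function compactly supported in it. Choose also a countable dense set of unit vectors.

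A *test family* is a triple $(\psi,\omega,b)$ consisting of one of these functions, one of these vectors, and an integer $b\ge1$. For $1\le j\le M$ set
$$\tau_j=M^2(M+j),\qquad \zeta_j(x)=\psi(x)\cos(\tau_j\,\omega\cdot x),\qquad\eta_j(x)=\zeta_j\big(M^b(x-p)\big).\tag{4}$$
For large $M$, the $\eta_j$ are supported in $D_1$. For each fixed $s$, their $C^s$ norms grow at most polynomially in $M$.

**Proposition 4.** *Suppose that $Q(\sigma,\lambda)=0$ and $\nabla_x\nabla_y\Phi_{\sigma,\lambda}\not\equiv0$. Then there are a test family and an integer $N$ such that*
$$s_{\min}\big(\mathcal B_{\sigma,\lambda}(\eta_i,\eta_j)\big)_{i,j\le M}\ge M^{-N}\qquad\text{for all }M\ge N,\tag{5}$$
*where $s_{\min}$ denotes the least singular value.*

*Proof.* Translate $p$ to the origin and write $\Phi=\Phi_{\sigma,\lambda}$. Let $G$ be the Dirichlet Green's function of $-\nabla\cdot\gamma\nabla$ in $D$. The variation $\dot w\in H_0^1(D)$ of a solution $w$ in the direction $\eta$ satisfies
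$$-\nabla\cdot(\gamma\nabla\dot w)=\gamma\nabla\eta\cdot\nabla w .$$
For any solution $w'$ we also have $\int\gamma\zeta\nabla w'\cdot\nabla\dot w=-\int\gamma\,\dot w\,\nabla\zeta\cdot\nabla w'$. Therefore
$$\mathcal B_{\sigma,\lambda}(\zeta,\eta)=-2\iint G(x,y)\gamma(x)\gamma(y)\,\nabla\zeta(x)^T\,\nabla_x\nabla_y\Phi(x,y)\,\nabla\eta(y)\,dx\,dy.\tag{6}$$

Replace $\Phi$ by $\Phi(x,y)-\Phi(x,0)-\Phi(0,y)+\Phi(0,0)$. This is a nonzero double solution with the same mixed derivatives, and it vanishes when $x=0$ or $y=0$. Let $\Phi_0$ be its leading polynomial at $(0,0)$, as in (2).

Taking leading terms shows that $\Phi_0$ is symmetric, is harmonic in each variable, and satisfies $Q_{\Phi_0}=0$. It also vanishes when $x=0$ or $y=0$, so $\nabla_x\nabla_y\Phi_0\not\equiv0$. Thus $\Phi_0$ is a polynomial relation for the Laplacian. With $\Gamma$ the fundamental solution of $-\Delta$, define
$$\mathcal B_0(\zeta,\eta)=\iint\Gamma(x-y)\,\nabla\zeta(x)^T\,\nabla_x\nabla_y\Phi_0(x,y)\,\nabla\eta(y)\,dx\,dy.\tag{7}$$
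Adding a constant to $\Gamma$ does not change (7), because $\Phi_0$ is harmonic in $x$.

Let $\zeta,\eta\in C_c^\infty(B)$, and insert $\zeta(\cdot/r)$ and $\eta(\cdot/r)$ in (6). We make two replacements.

- By (2), replacing $\gamma(x)\gamma(y)\nabla_x\nabla_y\Phi$ by $\gamma(0)^2\nabla_x\nabla_y\Phi_0$ costs $O(r^{d+\kappa-2+\alpha}\log(1/r))\|\zeta\|_{C^1}\|\eta\|_{C^1}$.
- By Lemma B.1, then replacing $\gamma(0)G$ by $\Gamma$ plus a constant costs $O(r^{d+\kappa-3/2})\|\zeta\|_{C^1}\|\eta\|_{C^1}$.

After rescaling, we obtain
$$\mathcal B_{\sigma,\lambda}\big(\zeta(\cdot/r),\eta(\cdot/r)\big)=-2\gamma(0)\,r^{d+\kappa-2}\Big(\mathcal B_0(\zeta,\eta)+O(r^{\alpha/2})\|\zeta\|_{C^1}\|\eta\|_{C^1}\Big).\tag{8}$$

Lemma A.1 provides $\psi$, $\omega$ and an integer $\ell$ such that $s_{\min}(\mathcal B_0(\zeta_i,\zeta_j))\ge cM^{6-3\ell}$ for large $M$. Take $r=M^{-b}$ with $b\alpha/2\ge3\ell+2$. Since $\|\zeta_j\|_{C^1}\le CM^3$, the matrix of error terms in the parentheses of (8) has norm at most $CM^7r^{\alpha/2}\le CM^{5-3\ell}$. This proves (5). ∎

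## 3. Typical conductivities have no relations

Let $\mu$ be a Gaussian measure on $X$, with Cameron–Martin space $\mathcal H$. We assume that, for some integer $s$,
$$C_c^\infty(B')\subset\mathcal H,\qquad\|\eta\|_{\mathcal H}\le C\|\eta\|_{C^s}\quad\text{for }\eta\in C_c^\infty(B').\tag{9}$$
A Whittle–Matérn field of smoothness $\nu>2$ satisfies this. Its paths are $C^2$, and $\mathcal H$ consists of the restrictions of functions in $H^{\nu+d/2}(\mathbb R^d)$.

We use the Cameron–Martin theorem [8] in the following form. Translation by $h\in\mathcal H$ preserves the null sets and the support of $\mu$, and
$$|\mu(E-h)-\mu(E)|\le\|h\|_{\mathcal H}\quad\text{for every Borel set }E.\tag{10}$$

For $\xi=(\xi_1,\dots,\xi_J)\in X^J$ and $a\in\mathbb R^J$, write $\sigma_a=\sum_ja_j\xi_j$.

Fix a ball $D$, a test family, and an integer $N$ large enough that the $\eta_j$ are supported in $D_1$ for $M\ge N$. Let $Z$ be the set of $\sigma$ for which some $\lambda$ with $\|\lambda\|\le1$ satisfies both $Q(\sigma,\lambda)=0$ and (5). Put
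$$A=\{a\in\mathbb R^J:|a|\le N,\ |a_1|\ge1/N\},\qquad\mathbf Z=\{\xi\in X^J:\sigma_a\in Z\text{ for some }a\in A\}.$$
The integrals of $Q$ against test functions, and the entries in (5), are linear functionals of $\lambda$ that depend norm-continuously on $\sigma$. By weak compactness of the unit ball, $Z$ is closed. Since $A$ is compact, $\mathbf Z$ is closed as well.

**Lemma 5.** *Let $\theta=\exp(-M^{1/(2d+2)})$, and write $t\cdot\eta=\sum_{j\le M}t_j\eta_j$. Uniformly for $\xi$ in a bounded subset of $X^J$ and for large $M$, the set*
$$E=\{t\in[-\theta,\theta]^M:(\xi_1+t\cdot\eta,\xi_2,\dots,\xi_J)\in\mathbf Z\}$$
*occupies at most a fraction $e^{-M}$ of the cube.*

*Proof.* Note that $M^C\theta\to0$ for every fixed $C$.

Cover $A$ by at most $C\theta^{-2J}$ balls of radius $\theta^2$, with centers $\bar a\in A$. For each center, let $\Pi$ be the projection of Lemma 3 for the conductivity $\sigma_{\bar a}$ and $\delta=\theta^2$. Partition $\{\Pi\lambda\Pi:\|\lambda\|\le1\}$ into cells of diameter at most $\theta^2$. Call a pair consisting of a center and a cell a *label*. The number of labels is at most
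$$\exp\big(C\log^{2d+1}(1/\theta)\big)\le e^M .$$

For each $t\in E$ choose $a\in A$ and $\lambda$ which witness that $\sigma^t:=\sigma_a+a_1\,t\cdot\eta$ lies in $Z$. Give $t$ the label of $(a,\lambda)$.

Suppose that $t,t'\in E$ have the same label, with witnesses $\lambda,\lambda'$. Put $\bar\sigma=\sigma_{\bar a}+\bar a_1\,t'\cdot\eta$. In the norm of $X$,
$$\bar\sigma=\sigma^{t'}+O(\theta^2)=\sigma^t+\bar a_1(t'-t)\cdot\eta+O(\theta^2).$$
Since $Q(\sigma^{t'},\lambda')=0$, Lemma 3(i) gives $Q(\bar\sigma,\lambda')=O(\theta^2)$ in $L^1(D_1)$. The operators $\Pi\lambda\Pi$ and $\Pi\lambda'\Pi$ lie in the same cell, so both parts of Lemma 3 together give $Q(\bar\sigma,\lambda)=O(\theta^2)$.

Now expand $Q(\cdot,\lambda)$ about $\sigma^t$, where it vanishes. Taylor's formula yields
$$\big\|\partial_\sigma Q(\sigma^t,\lambda)[(t'-t)\cdot\eta]\big\|_{L^1(D_1)}\le M^C\theta^2 .$$
Integrate against $e^{\sigma^t}\eta_i$ for $i\le M$, and use (5). With a larger $C$, this gives
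$$|t'-t|\le M^C\theta^2\le\theta^{3/2}.$$
Thus $E$ is covered by at most $e^M$ cubes of half-side $\theta^{3/2}$. Its relative volume is at most $(e\theta^{1/2})^M\le e^{-M}$. ∎

We can now prove the main result.

**Theorem 6 (Absence of relations).** *Let $d\ge2$.*

*(a) Let $\xi_1,\dots,\xi_J$ be independent samples from a Gaussian measure satisfying (9). Almost surely, $\sigma_a$ is free for every $a\in\mathbb R^J\setminus\{0\}$.*

*(b) The free elements of $C^\infty(\overline B)$ form a residual set.*

*At each of these conductivities, and for every ball $U\subset B'$, the space $DF(\sigma)\,C_c^\infty(U)$ is dense in $\mathbb S$.*

*Proof.* Suppose that $\Phi$ is a relation for $\sigma$ on a ball $\Omega$. Choose $D\Subset\Omega$ with rational center $p$ and rational radius. Unique continuation, applied to $\Phi(x,y)-\Phi(x,p)-\Phi(p,y)+\Phi(p,p)$, shows that $\nabla_x\nabla_y\Phi\not\equiv0$ on $D\times D$. Scale $\Phi$ so that $\|\lambda\|\le1$. By Proposition 4, $\sigma$ belongs to one of the countably many sets $Z$, and it still does so when $N$ is increased.

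For (a), after permuting the particles, it suffices to show that each $\mathbf Z$ is null. By (9) and (10), shifting $\xi_1$ by $t\cdot\eta$ changes the probability of $\mathbf Z$ by at most $M^C\theta$. Average over $t\in[-\theta,\theta]^M$, and use Fubini's theorem and Lemma 5. For every $R$ and all large $M$,
$$\mu^{\otimes J}(\mathbf Z)\le M^C\theta+e^{-M}+\mu^{\otimes J}\{\|\xi\|>R\}.$$
Let $M\to\infty$ and then $R\to\infty$.

For (b), take $J=1$, so that $Z\subset\mathbf Z$. For any smooth $\sigma$ and all large $M$, Lemma 5 provides $t\in[-\theta,\theta]^M$ with $\sigma+t\cdot\eta\notin Z$. These perturbations tend to zero in $C^\infty$. Hence the closed set $Z\cap C^\infty(\overline B)$ is nowhere dense.

The last assertion is Proposition 2. ∎

**Corollary 7.** *Let $\mathcal V\subset C^\infty(\overline B)$ be nonempty and open, and let $\mathcal U\subset\mathbb S$ be an open set containing $F(\mathcal V)$. If $\mathcal R\in C^k(\mathcal U)$ vanishes on $F(\mathcal V)$, then so do all its derivatives of order at most $k$. If $\mathcal R$ is real analytic and $\mathcal U$ is connected, then $\mathcal R\equiv0$.*

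*Proof.* We have $D\mathcal R(F(\sigma))\,DF(\sigma)=0$ on smooth directions, for all $\sigma\in\mathcal V$. Hence $D\mathcal R(F(\sigma))=0$ when $\sigma$ is free. By density of the free elements, this holds for all $\sigma\in\mathcal V$. Repeat the argument for each directional derivative of $\mathcal R$. ∎

**Remark 8.**

(i) Corollary 7 applies to every neighborhood of $\sigma=0$. Thus none of the linear relations at $\gamma=1$ can be completed to a $C^1$ nonlinear relation. Moreover, no coefficient $c_{jk}$ is a $C^1$ function of the remaining entries of the symmetric matrix, so no output of a surrogate can be eliminated exactly in this way.

(ii) At a free $\sigma$, the inverse function theorem shows that every small change of $F_K$ can be produced exactly by a smooth perturbation in any prescribed ball $U\subset B'$.

(iii) Range characterizations which involve behavior at infinite complex frequency, or the solvability of a moment problem, are not equations of the type excluded here.

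## 4. Application to the inverse problem

Each EnKI update adds to a particle a linear combination of differences of particles. The method therefore stays in the affine hull of its initial ensemble; compare [14, Theorem 2.1]. Let $\xi_1,\dots,\xi_J$ be independent samples from $\mu$, with $J\ge2$, and put
$$\mathcal A=\Big\{a\in\mathbb R^J:\sum_ja_j=1\Big\},\qquad n=J-1,\qquad m=\frac{K(K+1)}2 .$$
We identify the symmetric $K\times K$ matrices with $\mathbb R^m$ and write $g(a)=F_K(\sigma_a)$ for $a\in\mathcal A$. The following lemma is a standard form of transversality.

**Lemma 9.** *Let $Y$ be a separable Banach space with a Gaussian measure, $\mathcal N$ a manifold of dimension less than $m$, and $\Theta:Y\times\mathcal N\to\mathbb R^m$ a $C^1$ map. For almost every $y$, there is no zero $(y,z)$ of $\Theta$ at which $D_y\Theta$ maps the Cameron–Martin space onto $\mathbb R^m$.*

*Proof.* At such a zero, choose an $m$-dimensional subspace $V$ of the Cameron–Martin space on which $D_y\Theta$ is invertible, and write $Y=V\oplus Y'$. By the implicit function theorem, the nearby zeros form a graph $v=v(y',z)$.

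Restrict to a small closed neighborhood, with $z$ in a compact set. The projection $E$ of these zeros to $Y$ is closed. It meets each translate of $V$ in a Lebesgue null set, because $\dim\mathcal N<m$. By Fubini's theorem, $E-v$ is null for some $v\in V$, and hence $E$ is null. Countably many such neighborhoods cover all the zeros in question. ∎

**Theorem 10 (Exact number of coefficients).** *Assume (9).*

*(i) The map $g$ is almost surely injective if and only if $m\ge2n+1$. In that case, almost surely, each compact $\mathcal C\subset\mathcal A$ admits a constant $C$ such that*
$$\|\sigma_a-\sigma_{a'}\|_X\le C\,|F_K(\sigma_a)-F_K(\sigma_{a'})|,\qquad a,a'\in\mathcal C .$$

*(ii) Fix $a\in\mathcal A$. Almost surely $g(a')\ne g(a)$ for all $a'\ne a$ if and only if $m\ge n+1$.*

*(iii) Let $\sigma^\dagger\sim\mu$ be independent of the ensemble. The exact data $F_K(\sigma^\dagger)$ belong to $g(\mathcal A)$ with positive probability if and only if $n\ge m$.*

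*Proof.* Write $f=F_K$.

*Step 1: the almost sure statements.* By Theorem 6, almost surely $Df(\sigma_a)$ maps $C_c^\infty(B')$ onto $\mathbb R^m$ for every $a\in\mathcal A$. If $a,a'\in\mathbb R^J$ are linearly independent, a Cameron–Martin shift of the ensemble can move $\sigma_a$ by any $\eta\in C_c^\infty(B')$ while fixing $\sigma_{a'}$. Distinct points of $\mathcal A$ are linearly independent. Lemma 9 therefore applies to each of the following maps whenever the dimension of its parameter is less than $m$:

| Map | Parameter | Dimension |
|---|---|---|
| $f(\sigma_a)-f(\sigma_{a'})$ | $a\ne a'$ in $\mathcal A$ | $2n$ |
| $Df(\sigma_a)\sigma_{e}$ | $a\in\mathcal A$, and a unit vector $e$ with $\sum e_j=0$ | $2n-1$ |
| $f(\sigma_a)-f(\sigma_{a'})$, with $a$ fixed | $a'\in\mathcal A\setminus\{a\}$ | $n$ |
| $f(\sigma_a)-y$, with $y$ fixed | $a\in\mathcal A$ | $n$ |

For $m\ge2n+1$, the first two rows show that $g$ is an injective immersion. Such a map has a Lipschitz inverse on the image of each compact set. The third row gives sufficiency in (ii). The fourth, after conditioning on $\sigma^\dagger$, gives necessity in (iii).

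*Step 2: two conductivities with the same data.* Fix a free $\sigma$ in the support of $\mu$, and balls $U,U'\Subset B'$ with disjoint closures. By Remark 8(ii), there are $\varepsilon>0$ and $h\in C_c^\infty(U')$ such that $\sigma'=\sigma+h$ satisfies
$$F_{2K}(\sigma')-F_{2K}(\sigma)=\varepsilon\begin{pmatrix}0&I_K\\I_K&0\end{pmatrix}.\tag{11}$$
In particular $f(\sigma')=f(\sigma)$. Let $u_j'$ denote the solutions for $\sigma'$.

The $2K$ functions $u_j,u'_j$, $j\le K$, solve the same equation in $U$, and we claim they are independent there modulo constants. Indeed, an identity $\sum(\alpha_ju_j+\alpha_j'u_j')=\text{const}$ extends from $U$ to $B\setminus\overline{U'}$. The Dirichlet data give $\alpha'=-\alpha$. The Neumann data and (11) then give $\alpha=0$.

Since $\sigma$ is free, it follows that
$$\big(Df(\sigma),Df(\sigma')\big):C_c^\infty(U)\to\mathbb R^{2m}\quad\text{is onto.}\tag{12}$$

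*Step 3: general position.* We claim that $Df(\sigma')\zeta$ can be prescribed arbitrarily among those $\zeta\in C_c^\infty(U)$ which satisfy
$$Df(\sigma)\zeta=0,\qquad D^2f(\sigma)[\zeta,h]=0 .$$
Since $h=0$ on $U$, formula (1) shows that these constraints are integrals of $\gamma\zeta$ against sums of products $\nabla u_j\cdot\nabla w$, where $j\le K$ and $w$ is a solution in $U$. If the claim failed, there would be an identity in $U$ of the form
$$\sum_{j,k\le K}\lambda_{jk}\nabla u'_j\cdot\nabla u_k'=\sum_{j\le K}\nabla u_j\cdot\nabla w_j,$$
with $\lambda\neq0$ symmetric. By freeness, the corresponding symmetric tensors agree modulo constants. Passing to the quotient by $\operatorname{span}(1,u_1,\dots,u_K)$ gives $\lambda=0$, a contradiction. The claim also holds with $\sigma$ and $\sigma'$ exchanged.

For $\zeta,\zeta'\in C_c^\infty(U)$, put $h^*=h+\zeta'-\zeta$ and
$$\Xi(\zeta,\zeta')=\big(f(\sigma+\zeta),\ f(\sigma'+\zeta'),\ Df(\sigma+\zeta)h^*,\ Df(\sigma'+\zeta')h^*\big).$$
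The first two components of $D\Xi(0,0)$ are jointly onto. On the constrained directions above, $D\Xi(0,0)$ equals $(0,0,Df(\sigma)\zeta',-Df(\sigma')\zeta)$, whose last two components are arbitrary. Thus $\Xi$ is a submersion at the origin.

We may therefore perturb $\sigma$ and $\sigma'$ slightly in $U$, keeping $f(\sigma)=f(\sigma')$ and (12), so that
$$x=Df(\sigma)(\sigma'-\sigma),\qquad x'=Df(\sigma')(\sigma'-\sigma)$$
are nonzero, and are linearly independent if $m\ge2$.

*Step 4: sharpness.* Choose $h_2,\dots,h_n\in C_c^\infty(U)$ and put $W=\operatorname{span}(\sigma'-\sigma,h_2,\dots,h_n)$. By (12), the vectors $Df(\sigma)h_i$ and $Df(\sigma')h_i$ can be prescribed freely.

Given $a\ne a'$ in $\mathcal A$, choose an ensemble with affine hull $\sigma+W$ such that $\sigma_a=\sigma$ and $\sigma_{a'}=\sigma'$. All its particles lie in the support of $\mu$, so every neighborhood of this ensemble has positive probability.

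If $m\le2n$, arrange that $Df(\sigma)W+Df(\sigma')W=\mathbb R^m$. The double point $g(a)=g(a')$ is then transversal, and it persists for all nearby ensembles. This proves necessity in (i).

If $m\le n$, arrange that $Df(\sigma')W=\mathbb R^m$. For all nearby ensembles, the image under $g$ of a small neighborhood of $a'$ contains a fixed ball about $f(\sigma')=f(\sigma)$. This ball contains $g(a)$, which proves necessity in (ii). It also contains $f(\sigma^\dagger)$ with positive probability, which proves sufficiency in (iii). ∎

**Remark 11.**

(i) The simulation in [16] has $d=2$ and $K=3$. There $DF_K$ has rank $6$ at a typical conductivity, but rank $4$ at $\gamma=1$. The exact forward map is almost surely injective on the hull precisely when $J\le3$, and exact data can be matched with positive probability precisely when $J\ge7$.

(ii) Step 1 uses only the surjectivity of $Df$. It therefore applies to any $m$ linearly independent bounded linear functionals on $\mathbb S$.

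(iii) We give no bound on the Lipschitz constant, and we make no claim about the convergence of EnKI. Theorem 6 also does not cover priors concentrated on real-analytic functions.

## Appendix A. Harmonic functions

Let $L$ be the degree of $\phi_K$, so that $K\asymp L^{d-1}$. At $\sigma=0$, the rank of $DF_K$ is the dimension of the span of the products $\nabla v_j\cdot\nabla v_k$, $j,k\le K$. These are polynomials of degree at most $2L-2$. Hence
$$\operatorname{rank}DF_K(0)\le\binom{2L-2+d}{d}=O\big(K^{d/(d-1)}\big).$$
A Lipschitz estimate on a smooth $n$-dimensional family through $\sigma=0$ requires this rank to be at least $n$.

For $d=2$ and $K=2L$, the products span the real and imaginary parts of $z^i\bar z^j$, $0\le i,j<L$. The rank is then $L^2$, against $m=2L^2+L$. For $d=2$ and $K=3$, they span $1,x_1,x_2,|x|^2$.

**Lemma A.1.** *Let $\Phi_0$ be a polynomial relation for the Laplacian, and define $\mathcal B_0$ by (7). There are $\psi$ and $\omega$ from the countable sets of Section 2.3, an even integer $\ell\ge2$, and $c>0$ such that, for large $M$,*
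$$s_{\min}\big(\mathcal B_0(\zeta_i,\zeta_j)\big)_{i,j\le M}\ge cM^{6-3\ell}.$$

*Proof.* The polynomial $w(x)=\Phi_0(x,x)$ is harmonic, since $\Delta w=2Q_{\Phi_0}=0$. Put
$$\Psi(x,y)=\Phi_0(x,y)-\tfrac12\big(w(x)+w(y)\big).$$
Then $\Psi$ is symmetric, is harmonic in each variable, and vanishes on the diagonal. It has the same mixed derivatives as $\Phi_0$, so $\Psi\ne0$. Write $\Psi=\sum_i\epsilon_iV_i(x)V_i(y)$, with $\epsilon_i=\pm1$ and harmonic polynomials $V_i$. Then $\sum\epsilon_iV_i^2=0$.

For harmonic $V$ we have $2\nabla\zeta\cdot\nabla V=\Delta(\zeta V)-V\Delta\zeta$. Since $\Gamma*\Delta(\zeta V)=-\zeta V$,
$$4\big\langle\nabla\zeta\cdot\nabla V,\ \Gamma*(\nabla\eta\cdot\nabla V)\big\rangle=\big\langle V\Delta\zeta,\ \Gamma*(V\Delta\eta)\big\rangle-\int\zeta\,\nabla\eta\cdot\nabla(V^2)+\int\eta V^2\Delta\zeta .$$
Summing with the signs $\epsilon_i$ removes the last two terms. Hence
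$$4\mathcal B_0(\zeta,\eta)=\int\zeta\,\Delta T\Delta\eta\,dx,\qquad\text{where }T\text{ has kernel }\Gamma(x-y)\Psi(x,y).\tag{13}$$

Let $P(x,z)\not\equiv0$ be the part of $\Psi(x,x+z)$ of lowest degree in $z$, and let $\ell\ge1$ be that degree. Then $P$ is harmonic in $z$. The symmetry of $\Psi$ gives $P(x,z)=P(x,-z)$, so $\ell$ is even.

Modulo smoothing operators, $T$ is a finite sum of polynomials in $x$ times Fourier multipliers of the form $(-i\partial_k)^\beta|k|^{-2}$, with $|\beta|\ge\ell$. For a harmonic homogeneous polynomial $P$ of degree $\ell$, Hobson's formula gives
$$P(\partial_k)|k|^{-2}=(-2)^\ell\,\ell!\,P(k)\,|k|^{-2\ell-2}.$$
Thus $\Delta T\Delta$ is a classical pseudodifferential operator of order $2-\ell$, with principal symbol
$$S(x,k)=(2i)^\ell\,\ell!\,P(x,k)\,|k|^{2-2\ell}.$$
This symbol is real, even in $k$, and not identically zero for $x\in B$. Choose $\omega$ and $\psi$ so that $S(\cdot,\omega)$ has a strict sign on $\operatorname{supp}\psi$. Then $c_1=\int\psi^2S(x,\omega)\,dx\ne0$.

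Uniformly on $B$, as $\tau\to\infty$,
$$\Delta T\Delta\big(\psi\cos(\tau\omega\cdot x)\big)=\tau^{2-\ell}\big(S(x,\omega)\,\psi\cos(\tau\omega\cdot x)+O(\tau^{-1})\big).$$
The frequencies $\tau_j$ lie in $[M^3,2M^3]$ and are $M^2$-separated. By (13) and one integration by parts,
$$4\mathcal B_0(\zeta_i,\zeta_j)=\tau_j^{2-\ell}\big(\tfrac12c_1\delta_{ij}+O(M^{-2})\big).$$
The matrix of error terms in the parentheses has norm $O(M^{-1})$, and the lemma follows. ∎

## Appendix B. The Green's function

**Lemma B.1.** *Let $G$ be as in Proposition 4. There is a constant $c_0$ such that, for small $r$,*
$$\iint_{B(p,r)^2}\big|\gamma(p)G(x,y)-\Gamma(x-y)-c_0\big|\,dx\,dy\le Cr^{d+5/2}.$$

*Proof.* Put $q=\Delta\sqrt\gamma/\sqrt\gamma\in L^\infty(D)$. By the Liouville transform, $G_q=\sqrt{\gamma(x)\gamma(y)}\,G$ is the Dirichlet Green's function of $-\Delta+q$. With $G_0$ that of $-\Delta$, we have
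$$G_q(x,y)=G_0(x,y)-\int_DG_0(x,z)\,q(z)\,G_q(z,y)\,dz .$$
We use the standard bounds $|G|\le C|x-y|^{2-d}$ for $d\ge3$ [17] and $|G|\le C(1+|\log|x-y||)$ for $d=2$ [15]. The function $G_0-\Gamma$ is smooth near $(p,p)$.

If $d\ge3$, these bounds give $|G_q-\Gamma|\le C|x-y|^{5/2-d}$ near $(p,p)$, and we take $c_0=0$.

If $d=2$, differentiating under the integral shows that $\nabla_x(G_q-\Gamma)$ is bounded near $(p,p)$. By symmetry, $G_q-\Gamma$ is Lipschitz there, and we take $c_0$ to be its value at $(p,p)$.

In both cases the asserted estimate holds with $G_q$ in place of $\gamma(p)G$. Finally, $\gamma(p)G=(1+O(r))G_q$ on $B(p,r)^2$, which adds only $O(r^{d+3}\log(1/r))$. ∎

## References

1. G. S. Alberti, D. Poletti, S. Sanna, M. Santacesaria, *Analytic inverse problems with finitely many random measurements*, arXiv:2608.14324.
2. G. S. Alberti, M. Santacesaria, *Calderón's inverse problem with a finite number of measurements*, Forum Math. Sigma 7 (2019), e35.
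3. G. S. Alberti, M. Santacesaria, *Infinite-dimensional inverse problems with finite measurements*, Arch. Ration. Mech. Anal. 243 (2022), 1–31.
4. N. Aronszajn, *A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order*, J. Math. Pures Appl. 36 (1957), 235–249.
5. I. Babuška, R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul. 9 (2011), 373–406.
6. M. Bebendorf, W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math. 95 (2003), 1–28.
7. L. Bers, *Local behavior of solutions of general linear elliptic equations*, Comm. Pure Appl. Math. 8 (1955), 473–496.
8. V. I. Bogachev, *Gaussian Measures*, Amer. Math. Soc., 1998.
9. A. P. Calderón, *On an inverse boundary value problem*, Seminar on Numerical Analysis and its Applications to Continuum Physics, Soc. Brasil. Mat., 1980, 65–73.
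10. C. Castro, F. Macià, C. Meroño, D. Sánchez-Mendoza, *Characterization of Dirichlet-to-Neumann maps via the Born approximation*, arXiv:2601.11975.
11. L. Chesnel, N. Hyvönen, S. Staboulis, *Construction of indistinguishable conductivity perturbations for the point electrode model in electrical impedance tomography*, SIAM J. Appl. Math. 75 (2015), 2093–2109.
12. B. Harrach, *Uniqueness and Lipschitz stability in electrical impedance tomography with finitely many electrodes*, Inverse Problems 35 (2019), 024005.
13. G. M. Henkin, R. G. Novikov, *The $\bar\partial$-equation in the multidimensional inverse scattering problem*, Russian Math. Surveys 42 (1987), no. 3, 109–180.
14. M. A. Iglesias, K. J. H. Law, A. M. Stuart, *Ensemble Kalman methods for inverse problems*, Inverse Problems 29 (2013), 045001.
15. C. E. Kenig, W.-M. Ni, *On the elliptic equation $Lu-k+K\exp[2u]=0$*, Ann. Scuola Norm. Sup. Pisa 12 (1985), 191–224.
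16. P.-Y. Kow, A. Aspri, E. Francini, J.-N. Wang, *Quantitative approximation theorem of neural operators for the Dirichlet-to-Neumann map*, arXiv:2610.35404.
17. W. Littman, G. Stampacchia, H. F. Weinberger, *Regular points for elliptic equations with discontinuous coefficients*, Ann. Scuola Norm. Sup. Pisa 17 (1963), 43–77.
18. N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems 17 (2001), 1435–1444.
19. H. Whitney, *Differentiable manifolds*, Ann. of Math. 37 (1936), 645–680.
20. L. Sarieddine, R. Jimenez, *Singular value counts and metric entropy in Calderón's inverse conductivity problem*, arXiv:2611.37652.
21. T. Sauer, J. A. Yorke, M. Casdagli, *Embedology*, J. Statist. Phys. 65 (1991), 579–616.
22. *Improved sample complexity for the Calderón problem with finite measurements*, arXiv:2612.22476.
23. *The Calderón problem with random conductivities: Lipschitz stability with high probability*, arXiv:2612.22558.
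24. *Inverse problems with a single random measurement*, arXiv:2612.13517.
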